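# The logarithmic time-step threshold for a semi-implicit discretization of slowly damped second order dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We discretize $\ddot x+a(t)\dot x+\nabla F(x)=0$, where $a(t)\asymp t^{-\beta}$ and $0<\beta<1$, by the semi-implicit Euler (heavy ball) scheme with bounded, slowly varying steps $\Delta t_n$. We prove that all bounded discrete trajectories of all real analytic potentials converge if and only if $\Delta t_n\log t_n\to0$. For a given potential and trajectories in a given compact set, it is enough that $\limsup\Delta t_n\log t_n<2\pi\sigma/\beta$, where $\sigma$ is the half-width of the strip of analyticity of the undamped motions in that set. The pendulum shows that the constant $2\pi$ cannot be increased.

**Mathematics Subject Classification:** 65L20, 65P10, 37N40, 90C26, 32B20.

**Key words:** asymptotically small dissipation, variable time step, heavy ball method, single limit-point convergence, modified energy, Lipschitz stratification, splitting of separatrices.

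## 1 Introduction

This paper is concerned with the long time behaviour of a variable time-step discretization of
$$\ddot x(t)+a(t)\dot x(t)+\nabla F(x(t))=0,\qquad t\ge0. \tag{1}$$
The potential $F:\mathbb R^d\to\mathbb R$ is real analytic. The damping need not be monotone or continuous, but for some $c>0$, $\Lambda\ge1$ and $\beta\in(0,1]$ it satisfies
$$\frac{c}{(1+t)^\beta}\le a(t)\le\frac{\Lambda c}{(1+t)^\beta}. \tag{2}$$

Łojasiewicz [13] proved that bounded trajectories of analytic gradient flows converge. With a vanishing damping the question is more delicate, because (1) is asymptotically conservative (see [4]). Haraux and Jendoubi [11] obtained convergence when all critical points are global minimizers and $\beta<\theta_0/(1-\theta_0)$, where $\theta_0$ is the Łojasiewicz exponent. Under the same two restrictions, Horsin and Jendoubi [12] proved convergence of the implicit Euler scheme. To make the energy decrease they take $\Delta t_n\asymp t_n^{-\beta}$, so that about $T^{1+\beta}$ nonlinear systems are solved to reach time $T$. In connection with a nonlinear damping, they also suggest using variable steps for explicit or semi-implicit schemes.

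One is thus led to ask whether the step really has to tend to zero, and how fast. We answer this for the semi-implicit scheme (3) below. It is the scheme of [12] with the force evaluated at the current point, that is, Polyak's heavy ball method [21] with momentum tending to 1. For bounded, slowly varying steps (assumption (4)) and $\beta<1$, the results are as follows.

- All bounded trajectories of all analytic potentials converge if and only if $\Delta t_n\log t_n\to0$ (corollary 4.4).
- Trajectories that stay in a compact set $K$ have finite length as soon as $\limsup\Delta t_n\log t_n<2\pi\sigma/\beta$. Here $\sigma=\sigma(F,K)>0$ measures how far the undamped motions in $K$ extend to complex time (theorem 3.3). Time $T$ can therefore be reached with $O(T\log T)$ gradient evaluations.
- For $F=\cos$, this bound equals $\pi^2/\beta$. If it is exceeded by small enough steps, constant or not, some bounded trajectories do not converge (theorem 4.1).

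Neither of the two restrictions of [11, 12] is needed. On the other hand, those papers allow non-analytic potentials and a one-sided bound on $a$, and we do not. Theorem 3.3 also covers $\beta=1$ when $c$ is large.

Without damping our scheme is symplectic. It therefore conserves a modified energy up to an error $e^{-\kappa/\Delta t}$ per step [16, 2, 10], and the best $\kappa$ is known to be tied to complex-time singularities [5, 23]. Such estimates are used for damped systems in [6, 15], over long finite times or around a minimizer. For constant parameters, the recent preprint [24] constructs a corrected energy with exponentially small relative error for analytic potentials. It also gives an analytic example with an attracting cycle (for cycles see also [9]). We know of no earlier necessary and sufficient condition on the steps when the damping vanishes.

Our proof has three ingredients.

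1. A modified energy whose error has the optimal exponent and vanishes quadratically at the equilibria. It is built from holomorphic solutions of difference equations, a tool we borrow from Lazutkin's method [8].
2. A virial multiplier, which replaces the Łojasiewicz inequality. Vector fields adapted to a potential are classical in the instability problem [18, 3]. Ours comes from the Lipschitz stratifications of Mostowski and Parusiński.
3. For the necessity, Gelfreich's theorem on the standard map [7], combined with Angenent's method of sub- and supersolutions [1].

Section 2 introduces the scheme and its modified energy. Convergence is proved in section 3, and optimality in section 4.

## 2 Construction of the scheme and of its modified energy

Given $0=t_0<t_1<\cdots$, we set $\Delta t_n=t_{n+1}-t_n$ and consider
$$\frac{u_{n+1}-u_n}{\Delta t_n}=v_{n+1},\qquad \frac{v_{n+1}-v_n}{\Delta t_n}=-a(t_{n+1})v_{n+1}-\nabla F(u_n). \tag{3}$$
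Any $(u_0,v_0)\in\mathbb R^{2d}$ determines a unique solution. Throughout the paper we assume (2) and
$$t_n\to\infty,\qquad \sup_n\Delta t_n<\infty,\qquad \frac{\Delta t_{n+1}}{\Delta t_n}=1+o(t_n^{-\beta}). \tag{4}$$
This holds for constant steps, for $\Delta t_n=\rho/\log(n+2)$, and for the steps of [12]. In the proofs we write
$$h_n=\Delta t_n,\quad a_n=a(t_{n+1}),\quad b_n=c(1+t_{n+1})^{-\beta},\quad z_n=(u_n,v_n),\quad g_n=\nabla F(u_n).$$
The letter $C$ denotes positive constants that may change from line to line.

Fix an open set $U\subset\mathbb C^d$ containing $\mathbb R^d$ on which $F$ is holomorphic, with $U=\mathbb C^d$ if $F$ is entire. A dot denotes the bilinear product on $\mathbb C^d$. For $z=(x,y)$, let
$$E(z)=\tfrac12\,y\cdot y+F(x),\qquad f(z)=(y,-\nabla F(x)),\qquad N(z)=\|f(z)\|.$$
One step of (3) without damping is the injective map
$$\Phi_h(z)=z+hf(z)-h^2(\nabla F(x),0).$$

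Let $K\subset\mathbb R^d$ be compact. Let $\mathcal A\subset\mathbb R^{2d}$ be the set of initial data of the solutions of $\ddot x+\nabla F(x)=0$ that stay in $K$ for all $t\in\mathbb R$. By Taylor's formula their velocities are bounded by $\operatorname{diam}K+\max_K\|\nabla F\|$, so $\mathcal A$ is compact and invariant. We define
$$\sigma=\sigma(F,K)=\sup\{s>0:\ \text{all these solutions extend holomorphically to }|\operatorname{Im}t|<s\text{ with values in }U\}.$$
Cauchy's existence theorem, applied uniformly on $\mathcal A$, gives $\sigma\in(0,\infty]$.

**Lemma 2.1.** *If $\Delta t_n\to0$ and $u_n\in K$ for all $n$, then $(v_n)$ is bounded and $\operatorname{dist}(z_n,\mathcal A)\to0$.*

*Proof.* Put $M=\max_K\|\nabla F\|$. Let $n$ be large and let $m$ be the first index with $t_m\ge t_n+1$. For $n<k\le m$, (3) gives $\|v_k-\pi_kv_n\|\le2M$ with scalars $\pi_k\in[e^{-2},1]$. Since $u_m-u_n=\sum_{k=n}^{m-1}h_kv_{k+1}$, we get $e^{-2}\|v_n\|\le\operatorname{diam}K+4M$.

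Consequently $(z_{n+1}-z_n)/h_n=f(z_n)+o(1)$. Suppose that $z_{n_k}\to z$. By Ascoli's theorem, the piecewise affine functions with values $z_n$ at the times $t_n-t_{n_k}$ have a subsequence converging locally uniformly on $\mathbb R$. The limit solves $\dot z=f(z)$ and its first component stays in $K$. Hence $z\in\mathcal A$. □

**Proposition 2.2.** *Let $0<\kappa<2\pi\sigma$. There are $r,h_*,C>0$ and real $C^1$ functions $H_h$, $0<h<h_*$, defined on the $2r$-neighbourhood of $\mathcal A$ in $\mathbb R^{2d}$, with the following properties. If $\operatorname{dist}(z,\mathcal A)<r$, $h,k\in(0,h_*)$ and $|k/h-1|<r$, then*
$$|H_h(z)-E(z)|\le ChN(z)^2,\qquad\|\nabla H_h(z)-\nabla E(z)\|\le ChN(z), \tag{5}$$
$$|H_h(\Phi_h(z))-H_h(z)|\le Che^{-\kappa/h}N(z)^2, \tag{6}$$
$$|H_k(z)-H_h(z)|\le C\big(|k-h|+ke^{-\kappa/k}\big)N(z)^2. \tag{7}$$

The proof rests on two lemmas. Choose $\sigma_1<\sigma_2<\sigma$ with $2\pi\sigma_1>\kappa$. Then choose $\alpha\in(0,2\pi/\sigma_1)$ small and $T>2$ large, so that
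$$\kappa':=\min\{2\pi\sigma_1-\alpha\sigma_1^2,\ \alpha(T-1)^2\}>\kappa.$$
Consider the rectangles
$$D_1=\{|\operatorname{Re}t|\le T,\ |\operatorname{Im}t|\le\sigma_1\},\qquad D=\{|\operatorname{Re}t|<T+1,\ |\operatorname{Im}t|<\sigma_2\}.$$

**Lemma 2.3.** *For $0<h<1$ there is a linear operator $S$ on the bounded holomorphic functions on $D$, of norm at most $C/h$, such that $Sg(0)=0$ and $Sg(t+h)-Sg(t)=g(t)$ whenever $t,t+h\in D$.*

*Proof.* Let $\chi$ be a smooth function of $\operatorname{Re}t$, equal to $0$ for $\operatorname{Re}t\le-1$ and to $1$ for $\operatorname{Re}t\ge1$. Extend $\chi g$, $(1-\chi)g$ and $\psi=g\,\bar\partial\chi$ by zero outside $D$. For $t\in D$, set
$$G_0(t)=\sum_{k\ge1}(\chi g)(t-kh)-\sum_{k\ge0}((1-\chi)g)(t+kh),\qquad G_1(t)=\frac1h\int_D\cot\frac{\pi(t-\tau)}h\,\psi(\tau)\,dA(\tau),$$
where $dA$ is the area measure. Then $G_0(t+h)-G_0(t)=g(t)$, and $G_1$ is $h$-periodic. Both have $\bar\partial$-derivative $\sum_{k\in\mathbb Z}\psi(t+kh)$, so $G_0-G_1$ is holomorphic.

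The sums contain $O(1/h)$ nonzero terms. The inequality $|\cot(\pi t/h)|\le C(1+h/\operatorname{dist}(t,h\mathbb Z))$ shows that the cotangent kernel is bounded in $L^1(D)$, uniformly in $t$ and $h$. Thus $|G_0|+|G_1|\le C\|g\|_\infty/h$. Take $Sg=G_0-G_1-(G_0-G_1)(0)$. □

Call *$h$-curve* a holomorphic map $Z=(x,y)$ from an open rectangle containing $D_1$ into $U\times\mathbb C^d$ such that $Z(t+h)=\Phi_h(Z(t))$ whenever both sides are defined. This means
$$y(t+h)=y(t)-h\nabla F(x(t)),\qquad x(t+h)=x(t)+hy(t+h).$$
Its *energy* is
$$\mathcal E(Z)=\frac1h\int_t^{t+h}y\cdot x'\,d\tau-\frac12\,y(t+h)\cdot y(t+h)+F(x(t)). \tag{8}$$
This does not depend on $t$. Indeed, since $x'(t+h)=x'(t)+hy'(t+h)$, the derivative of the right-hand side is
$$\Big(\frac{y(t+h)-y(t)}h+\nabla F(x(t))\Big)\cdot x'(t)=0.$$

**Lemma 2.4.** *Let $Z,\tilde Z$ be $h$-curves with $Z(0)=\tilde Z(0)$ and $\|Z'\|,\|\tilde Z'\|\le A$ on $D_1$. For $h$ below a constant independent of the curves,*
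$$|\mathcal E(Z)-\mathcal E(\tilde Z)|\le he^{-\kappa/h}A^2.$$

*Proof.* The two curves agree on the grid $h\mathbb Z\cap D_1$. Hence the function
$$\phi=(y-\tilde y)\cdot x'-\tilde y'\cdot(x-\tilde x)$$
vanishes on the grid, and $|\phi|\le CA^2$ on $D_1$. Moreover
$$y\cdot x'-\tilde y\cdot\tilde x'=\phi+(\tilde y\cdot(x-\tilde x))'.$$
By (8), the mean of $\phi$ between any two consecutive grid points is therefore $m:=\mathcal E(Z)-\mathcal E(\tilde Z)$. So $P(t)=\int_0^t\phi-mt$ is bounded by $CA^2$ on $D_1$, and on the grid $P=0$ and $P'=-m$.

Choose $T'\in[T-1,T]\cap h(\mathbb Z+\frac12)$ and integrate along the boundary of $\{|\operatorname{Re}t|\le T',\ |\operatorname{Im}t|\le\sigma_1\}$. The residue theorem gives
$$\frac1{2\pi i}\oint\frac{P(t)e^{-\alpha t^2/h}}{\sin^2(\pi t/h)}\,dt=-m\,\frac{h^2}{\pi^2}\sum_{|jh|<T'}e^{-\alpha j^2h}.$$
For small $h$, we have $|\sin(\pi t/h)|\ge\frac14e^{\pi|\operatorname{Im}t|/h}$ on the contour. Also, on the contour,
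$$-\alpha(\operatorname{Re}t)^2+\alpha(\operatorname{Im}t)^2-2\pi|\operatorname{Im}t|\le-\kappa'.$$
The sum is at least 1, so $|m|\le Ch^{-2}e^{-\kappa'/h}A^2$. We conclude since $\kappa'>\kappa$. □

*Proof of proposition 2.2.* Let $\varphi_t$ be the complex-time flow of $f$. We use the definition of $\sigma$, the compactness of $\mathcal A$ and holomorphic dependence on the data. They show that, for $r$ small,
$$\varphi(t):=\varphi_{\lambda t}(z)$$
is holomorphic in $(t,z,\lambda)$ and stays in a fixed compact subset of $U\times\mathbb C^d$. Here $t$ ranges over a fixed neighbourhood of $\overline D$, $z\in\mathbb C^{2d}$ is within $2r$ of $\mathcal A$, and $\lambda\in\mathbb C$ satisfies $|\lambda-1|<2r$. The estimates below are uniform in these variables, and $N$ stands for $N(z)$.

The matrix $M(t)=D_z\varphi(t)$ solves $M'=\lambda Df(\varphi)M$ with $M(0)=I$. It is bounded together with its inverse, and $f(\varphi(t))=M(t)f(z)$. In particular $\varphi'$ and $\varphi''$ are $O(N)$.

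We look for $Z=\varphi+Mw$ on $D$ with $Z(0)=z$ and $Z(t+h)=\Phi_{\lambda h}(Z(t))$. It suffices to solve $w=S[R(\cdot,w(\cdot))]$, where
$$R(t,w)=M(t+h)^{-1}\big[\Phi_{\lambda h}(\varphi(t)+M(t)w)-\varphi(t+h)\big]-w.$$
Taylor's formula gives $R(t,0)=O(h^2N)$ and $D_wR=O(h^2+h\|w\|)$. By lemma 2.3, for small $h$ we have a $\frac12$-contraction of the ball $\|w\|_\infty\le h^{1/2}$. Its fixed point satisfies $\|w\|_\infty\le ChN$. It is holomorphic in $(z,\lambda)$, being a uniform limit of Picard iterates.

By Cauchy's estimates, $Z'=\lambda f(\varphi)+O(hN)=O(N)$ on compact subsets of $D$. Write $Z=(x,y)$ and set
$$H_h(z,\lambda)=\frac1{\lambda h}\int_0^hy\cdot x'\,dt-\frac12\,y(h)\cdot y(h)+F(x(0)).$$
On $[0,h]$ we have $y=y(0)+O(hN)$ and $x'=\lambda y(0)+O(hN)$, while $\|y(0)\|\le N$. Hence
$$|H_h(z,\lambda)-E(z)|\le ChN(z)^2. \tag{9}$$
For real $z$, define $H_h(z)=\operatorname{Re}H_h(z,1)$.

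On the complex ball of radius $\min(r,N(z))$ about $z$, the function $N$ is at most $CN(z)$. So (9) and Cauchy's estimate give (5). If $N(z)=0$, the gradient bound follows directly from (9).

For $\lambda=1$, the shifted curve $Z(\cdot+h)$ is an $h$-curve through $\Phi_h(z)$ with energy $H_h(z,1)$. Comparing it by lemma 2.4 with the curve constructed from $\Phi_h(z)$ gives (6).

Finally let $\lambda=k/h$. If $r$ is small, $Z(\cdot/\lambda)$ is a $k$-curve through $z$ with energy $H_h(z,\lambda)$. Lemma 2.4 gives
$$|H_h(z,\lambda)-H_k(z,1)|\le Cke^{-\kappa/k}N^2.$$
By (9) and Cauchy's estimate in $\lambda$, we also have $|H_h(z,\lambda)-H_h(z,1)|\le Ch|\lambda-1|N^2$. This proves (7). □

## 3 Asymptotics for the sequence $(u_n,v_n)$

In this section we assume
$$\limsup_{n\to\infty}\Delta t_n\log t_n<\frac{2\pi\sigma(F,K)}\beta. \tag{10}$$
In particular $\Delta t_n\to0$. Let $B$ be a closed ball containing $K$, let $L$ be a Lipschitz constant of $\nabla F$ on $B$, and put $\delta=1/(2L+2)$. We write $N_n=N(z_n)$.

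**Lemma 3.1.** *Assume (10), and let $(u_n,v_n)$ solve (3) with $u_n\in K$ for all $n$. There are real numbers $\mathcal H_n$ such that, for large $n$,*
$$\mathcal H_n-\mathcal H_{n+1}\ge\delta b_nh_nN_n^2,\qquad|\mathcal H_n-F(u_n)|\le N_n^2. \tag{11}$$
*Their limit is the value of $F$ at a critical point in $K$.*

*Proof.* Choose $\kappa$ with $\beta\limsup h_n\log t_n<\kappa<2\pi\sigma$. Then $e^{-\kappa/h_n}=o(b_n)$. By lemma 2.1, proposition 2.2 applies near $z_n$ for large $n$.

From (3) we have $z_{n+1}=z_n+O(h_nN_n)$, hence $N_{n+1}=(1+o(1))N_n$. We also have
$$z_{n+1}-\Phi_{h_n}(z_n)=-a_nh_n\,(h_nv_{n+1},\,v_{n+1}).$$
On the segment joining these two points, (5) gives $\nabla H_{h_n}=(g_n,v_n)+O(h_nN_n)$. Therefore
$$H_{h_n}(z_{n+1})-H_{h_n}(\Phi_{h_n}(z_n))=-a_nh_n\|v_n\|^2+O(a_nh_n^2N_n^2).$$
We add (6) and (7), and use $b_n\le a_n\le\Lambda b_n$ and $h_{n+1}-h_n=o(b_nh_n)$. This yields
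$$H_{h_{n+1}}(z_{n+1})-H_{h_n}(z_n)\le-b_nh_n\|v_n\|^2+o(b_nh_nN_n^2).$$

As in [11, 12], we add a cross term. By (3),
$$\langle g_{n+1},v_{n+1}\rangle-\langle g_n,v_n\rangle=\langle g_{n+1}-g_n,v_{n+1}\rangle+\langle g_n,v_{n+1}-v_n\rangle\le h_n\big(L\|v_n\|^2-\|g_n\|^2+o(N_n^2)\big).$$
Set $\mathcal H_n=H_{h_n}(z_n)+2\delta b_n\langle g_n,v_n\rangle$. Since $b_{n+1}-b_n=o(b_nh_n)$ and $1-2\delta L=2\delta$,
$$\mathcal H_{n+1}-\mathcal H_n\le-(2\delta+o(1))\,b_nh_nN_n^2.$$
Together with (5), this proves (11).

The sequence $(\mathcal H_n)$ is bounded and eventually nonincreasing, so it converges and $\sum b_nh_nN_n^2<\infty$. As $\sum b_nh_n=\infty$, a subsequence of $(N_n)$ tends to 0, which gives the last assertion. □

To construct the multiplier we use standard properties of bounded subanalytic sets [25] and the following theorem. See [14, 20, 17] for the existence of Lipschitz stratifications and [19, Proposition 1.5] for their extension property.

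**Theorem A** (Mostowski, Parusiński). *Let $A$ be the union of finitely many compact subanalytic sets $A_i$ in a Euclidean space. There are closed subanalytic sets $\emptyset=\Sigma^{-1}\subset\Sigma^0\subset\cdots\subset\Sigma^m=A$ and a constant $C$ with the following properties.*

1. *Each $\Sigma^j\setminus\Sigma^{j-1}$ is empty or a manifold of dimension $j$. Its connected components are called strata, and each $A_i$ is a union of strata.*
2. *Let $W$ be compact and nonempty with $\Sigma^{j-1}\subset W\subset\Sigma^j$. Every 1-Lipschitz vector field on $W$ that is bounded by 1 and tangent to the strata extends to a $C$-Lipschitz vector field on $A$ tangent to the strata.*

The extension to all of $A$ is obtained by iterating the extension from one skeleton to the next.

**Proposition 3.2.** *There are $L_1\ge1$ and $\theta\in(0,\frac12)$ such that, for every small $s>0$, there is an $L_1$-Lipschitz vector field $X_s:B\to\mathbb R^d$ satisfying*
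$$\|X_s\|\le L_1s^\theta,\qquad\langle X_s,\nabla F\rangle\ge s-L_1|F-s|\qquad\text{on }B. \tag{12}$$

*Proof.* Let $B'$ be the closed 1-neighbourhood of $B$. In $\mathbb R^{2d+2}$, with coordinates $(p,\tau,\xi,y)$, we apply theorem A to the sets
$$A_0=\{(p,\tau,0,0)\},\qquad A_1=\{(p,\tau,\tau^2w,0)\},\qquad A_2=\{(p,\tau,\tau^2w,\tau^2(F(p+w)-\tau))\},$$
where $p\in B'$, $0\le\tau\le1$ and $\|w\|\le1$. Let $Y$ be the projection of $\Sigma^d$ on the $(p,\tau)$-space. For $s\in(0,1)$, call $p\in B'$ *good* if $\operatorname{dist}((p,s),Y)\ge s$.

*Step 1: good points are $s^\theta$-dense.* Let $Y_+=Y\cap\{\tau>0\}$, which we may suppose nonempty. Since $\dim Y_+\le d$, the set $\overline{Y_+}\cap\{\tau=0\}$, which lies in $\overline{Y_+}\setminus Y_+$, has dimension less than $d$. Hence
$$m(r)=\min_{x\in B}\ \max_{\|p-x\|\le r}\operatorname{dist}((p,0),Y_+)$$
is a positive, globally subanalytic function of $r\in(0,1]$. So there is $\theta\in(0,\frac12)$ with $m(r)\ge2r^{1/\theta}$ for small $r$. Thus, for small $s$, every $x\in B$ lies within $r:=s^\theta$ of a good point.

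*Step 2: a local field.* Let $p$ be good and $P_0=(p,s,0,0)$. Then $\operatorname{dist}(P_0,\Sigma^d)\ge s$. The stratum through $P_0$ lies in $A_0$, so it has dimension $d+1$ and is open in the $(p,\tau)$-space.

The field equal to $0$ on $\Sigma^d$ and to $s\,\partial_\tau$ at $P_0$ is therefore 1-Lipschitz and tangent to the strata. Let $V=(V_p,V_\tau,V_\xi,V_y)$ be the extension given by theorem A.

For $\|w\|\le1$ and $x=p+w$, we evaluate $V$ at the point
$$P(w)=(p,s,s^2w,s^2(F(x)-s))\in A_2$$
and put
$$X(x)=V_p+s^{-2}V_\xi-2s^{-1}V_\tau w.$$
We have
$$\|P(w)-P(w')\|\le Cs^2\|w-w'\|,\qquad\|P(w)-P_0\|\le s^2(\|w\|+|F(x)-s|)\le Cs^2.$$
For small $s$ it follows that $s/2\le V_\tau\le2s$, that $X$ is $C$-Lipschitz, and that
$$\|X(x)\|\le C(\|x-p\|+|F(x)-s|). \tag{13}$$

The component $V_y$ vanishes on $A_1$, so $|V_y(P(w))|\le Cs^2|F(x)-s|$. Near $P(w)$, the set $A_2$ lies in the hypersurface $y=\tau^2(F(p+\tau^{-2}\xi)-\tau)$. Tangency to this hypersurface reads
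$$V_y=2sV_\tau(F(x)-s)+s^2\big(\langle X,\nabla F\rangle-V_\tau\big).$$
Hence
$$\langle X,\nabla F\rangle\ge s/2-C|F-s|. \tag{14}$$
The constants do not depend on $p$ or $s$, and we may take $C\ge1$.

*Step 3: gluing.* Cover $B$ by balls $B_i$ of radius $r=s^\theta$, centred in $B$, with bounded overlap. Let $(\chi_i)$ be a subordinate $C/r$-Lipschitz partition of unity on $B$.

If $|F-s|\ge s$ throughout $B_i$, put $X_i=0$, which satisfies (14) on $B_i$. Otherwise $|F-s|\le Cr$ on $B_i$, and we let $X_i$ be the field of step 2 for a good point of $\overline{B_i}$. By (13), $\|X_i\|\le Cr$ on $B_i$.

The field $X_s=2\sum\chi_iX_i$ is then $C$-Lipschitz and satisfies (12). □

We can now state our main result.

**Theorem 3.3.** *Let $F$ be real analytic and $K$ compact, and assume (2), (4) and (10). If $\beta=1$, assume also that $c\ge c_0$, where $c_0$ depends only on $F$ and $K$. Then every solution of (3) with $u_n\in K$ for all $n$ satisfies*
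$$\sum_n\|u_{n+1}-u_n\|<\infty.$$
*Moreover, there are a critical point $u_\infty$ of $F$ and $\nu>0$ such that*
$$\|u_n-u_\infty\|+\|v_n\|=O(t_n^{-\nu}).$$

*Proof.* Subtracting a critical value from $F$, we may assume that $\mathcal H_n$ decreases to 0. Let $L_1$ and $\theta$ be given by proposition 3.2. Put
$$\gamma=\frac{1+\beta}{1-2\theta},\qquad q=1-\frac1{2L_1},$$
and fix $\eta\in(0,\frac12)$ with $q(1+2\eta)^\gamma\le1$.

When $\beta=1$ we require $c\ge120L_1/(\delta\eta)$. An analytic function takes finitely many values on its critical points in $K$, so this requirement defines $c_0(F,K)$.

Let $n$ be large, $t=t_n$ and $s=\mathcal H_n$. Let $m=m(n)$ be the first index with $t_m\ge(1+\eta)t$, so that $t_m\le(1+2\eta)t$. For $n\le k<m$ we have $b_k\ge ct^{-\beta}/3$ and $a_k\le Ct^{-\beta}$. By (11),
$$Q:=\sum_{k=n}^{m-1}h_kN_k^2\le\frac3{\delta c}\,st^\beta. \tag{15}$$
We claim that
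$$\mathcal H_m\le\max\{q\mathcal H_n,\ Ct_n^{-\gamma}\}. \tag{16}$$

Suppose that $\mathcal H_m>qs$, so that $s>0$. For $n\le k\le m$, (11) gives $|F(u_k)-s|\le(1-q)s+N_k^2$. Then by (12),
$$\langle X_s(u_k),g_k\rangle\ge s/2-L_1N_k^2.$$
Let $I_k=\langle X_s(u_k),v_k\rangle$. By (3),
$$I_{k+1}-I_k=\langle X_s(u_{k+1})-X_s(u_k),v_{k+1}\rangle-h_k\langle X_s(u_k),a_kv_{k+1}+g_k\rangle.$$
Since $\|v_{k+1}\|\le2N_k$, we obtain
$$\tfrac12sh_k\le I_k-I_{k+1}+5L_1h_kN_k^2+2L_1s^\theta a_kh_kN_k. \tag{17}$$

By the definition of $Q$, there are indices $i,j$ with
$$t_i\in[t,(1+\tfrac\eta4)t],\qquad t_j\in[(1+\tfrac{3\eta}4)t,(1+\eta)t),\qquad N_i^2+N_j^2\le CQ/t.$$
We sum (17) from $i$ to $j-1$ and use the Cauchy–Schwarz inequality:
$$\frac\eta4\,st\le5L_1Q+Cs^\theta\Big(\sqrt{Q/t}+t^{-\beta}\sqrt{tQ}\Big).$$
By (15), $5L_1Q\le\eta st/8$. This holds because $t$ is large if $\beta<1$, and by the choice of $c_0$ if $\beta=1$. Also by (15), the last term is at most $Cs^{\theta+1/2}t^{(1-\beta)/2}$. Hence
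$$s^{1/2-\theta}\le Ct^{-(1+\beta)/2},$$
that is, $s\le Ct^{-\gamma}$. As $\mathcal H_m\le s$, this proves (16).

By the choice of $\eta$, (16) implies $t_m^\gamma\mathcal H_m\le\max\{t_n^\gamma\mathcal H_n,\,C\}$. Iterating $n\mapsto m(n)$ and using monotonicity, we get $\mathcal H_n=O(t_n^{-\gamma})$. Then (15) gives
$$\sum_{k=n}^{m(n)-1}h_kN_k\le\sqrt{2\eta t_nQ}\le Ct_n^{-\nu},\qquad\nu=\frac{\gamma-1-\beta}2>0.$$
Along the iteration the times grow geometrically, so $\sum_{k\ge n}h_kN_k=O(t_n^{-\nu})$.

Since $\|z_{k+1}-z_k\|\le Ch_kN_k$, the sequence $(z_n)$ has finite length and converges at this rate. Its limit satisfies $N=0$, because $\sum h_k=\infty$. □

**Remark 3.4.** For $\Delta t_n=\rho/\log(n+2)$ we have $t_n\sim\rho n/\log n$, and (10) reads $\rho<2\pi\sigma/\beta$. Time $T$ is then reached in about $\rho^{-1}T\log T$ steps.

**Remark 3.5.** The rate of [12], expressed in terms of $t_n$, survives these larger steps. With $F(u_\infty)=0$, suppose that $|F|^{1-\theta_0}\le C\|\nabla F\|$ near $u_\infty$, where $\theta_0<\frac12$ and $\beta<\theta_0/(1-\theta_0)$.

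Then (11) gives $\mathcal H_k^{1-\theta_0}\le CN_k$. If $\mathcal H_m>qs$, it follows that $ts^{2-2\theta_0}\le CQ$. By (15), inequality (16) therefore holds with $\gamma=(1-\beta)/(1-2\theta_0)$, for any fixed small $\eta$. The end of the proof gives
$$\nu=\frac{\theta_0-\beta(1-\theta_0)}{1-2\theta_0}.$$

## 4 Optimality of the time step

In this section $d=1$ and $F(x)=\mu^2\cos x$ with $\mu>0$.

**Theorem 4.1.** *There is an absolute constant $\bar h>0$ such that the following holds under (2) and (4).*

1. *If $\beta<1$ and $\limsup\Delta t_n\log t_n<\pi^2/(\mu\beta)$, every solution of (3) with $(u_n)$ bounded converges.*
2. *Suppose that $\limsup\Delta t_n\log t_n>\pi^2/(\mu\beta)$ and $\limsup\mu\Delta t_n<\bar h$. Then for every $u_0\in[0,2\pi]$ there is $v_0\in\mathbb R$ such that $0\le u_n\le2\pi$ for all $n$, while*
$$\liminf u_n\le1,\qquad\limsup u_n\ge2\pi-1.$$

We use the exponentially small splitting of the separatrices of the standard map. Let $x_0(t)=4\arctan e^t$ be the separatrix of $\ddot x=\sin x$. For $h>0$, define $\hat h=h+O(h^3)$ by $2\sinh(\hat h/2)=h$.

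**Theorem B** (Gelfreich [7]; see also [5, 8]). *For small $h$, the unstable separatrix of the standard map is parametrized by an entire solution $x^-$ of*
$$x(t+\hat h)-2x(t)+x(t-\hat h)=h^2\sin x(t),$$
*which is real on $\mathbb R$ and satisfies $x^-(-\infty)=0$ and $x^-(0)=\pi$. As $h\to0$, $x^-$ tends to $x_0$ uniformly on $\{\operatorname{Re}t\le1,\ |\operatorname{Im}t|\le1\}$.*

*Put $x^+(t)=2\pi-x^-(-t)$ and $y^\pm(t)=x^\pm(t)-x^\pm(t-\hat h)$. The curves $(x^\pm,y^\pm)$ meet at $t=0$, and $\omega=\dot x^-(0)\dot y^+(0)-\dot x^+(0)\dot y^-(0)$ satisfies*
$$|\omega|\sim4\pi\omega_0\,\hat h^{-2}e^{-\pi^2/\hat h},\qquad\omega_0=1118.8\ldots$$

The constant $\omega_0$ was proved to be nonzero by Suris [22]. Of the asymptotic formula we need only the consequence $|\omega|\ge e^{-\pi^2/h}$ for small $h$.

For a real sequence $\xi$, let
$$\mathcal D_j\xi=\xi_{j+1}-2\xi_j+\xi_{j-1}-h^2\sin\xi_j.$$

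**Lemma 4.2.** *For all small $h$, with $J=\lceil h^{-3}\rceil$, there are numbers $\zeta_j\in[-1,2\pi]$, $|j|\le2J$, such that*
$$\zeta_{\pm2J}<0,\qquad\zeta_0\ge2\pi-1,\qquad\mathcal D_j\zeta\ge\tfrac1{10}h^4e^{-\pi^2/h}\quad\text{for }|j|<2J.$$

*Proof.* Put $\varepsilon=h^2e^{-\pi^2/h}$.

*Step 1: a broken orbit.* Since $x^\pm\to x_0$ near $0$ and $\dot x_0(0)=2$, the function $\tau=(x^+)^{-1}\circ x^-$ is holomorphic on a fixed disc about $0$. It tends there to the identity, and $\tau(0)=0$, $\tau'(0)=1$.

The function $\Gamma=y^+\circ\tau-y^-$ is uniformly bounded on a smaller fixed disc, and $\Gamma'(0)=\omega/\dot x^-(0)$. Its Taylor polynomial $P$ of degree $k=\lceil1/h\rceil$ satisfies $|\Gamma-P|\le C(Ch)^k=o(\varepsilon)$ on $[-h,h]$. Bernstein's inequality gives
$$|P'(0)|\le\frac kh\max_{[-h,h]}|P|.$$
Hence $|\Gamma(t)|\ge\varepsilon/3$ for some $t\in[-h,h]$.

Set $\xi_j=x^-(t+j\hat h)$ for $j\le0$ and $\xi_j=x^+(\tau(t)+j\hat h)$ for $j\ge0$. Then $\mathcal D_j\xi=0$ for $j\ne0$, and $\mathcal D_0\xi=\Gamma(t)$. Replacing $\xi_j$ by $2\pi-\xi_{-j}$ if necessary, we obtain
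$$\mathcal D_0\xi\ge\varepsilon/3,\qquad\sup_j|\xi_j-x_0(j\hat h)|=o(1)\quad\text{as }h\to0.$$

Let $j_0=\lceil3/h\rceil$. For $j\le-j_0$ we have $|\xi_j|\le1$, and thus
$$\xi_{j+1}-2\xi_j+\xi_{j-1}=h^2c_j\xi_j\qquad\text{with }c_j\ge\tfrac12.$$
Since $\xi_{-j_0}>0$ and $\xi_j\to0$ as $j\to-\infty$, the discrete maximum principle gives $0\le\xi_j\le e^{(j+j_0)h/2}$ for these $j$. The same argument applies at $+\infty$. Therefore $0\le\xi_j\le2\pi$ for all $j$, and
$$\xi_{-j}+(2\pi-\xi_j)\le Ce^{-jh/2}\qquad(j\ge0). \tag{18}$$

*Step 2: spreading the defect.* Let $w_j=1-e^{-|j|\hat h}$ and $\tilde\xi=\xi-\varepsilon w$. For $j\ne0$ we have $w_{j+1}-2w_j+w_{j-1}=-h^2(1-w_j)$, so
$$\mathcal D_j\tilde\xi\ge\varepsilon h^2\big[1-w_j(1-\cos\xi_j)-\varepsilon/2\big].$$
For $t\ge0$ we have $1-e^{-t}\le\tanh t$ and $1-\cos x_0(\pm t)=2(1-\tanh^2t)$. Hence
$$w_j(1-\cos\xi_j)\le\frac4{3\sqrt3}+o(1),\qquad\text{and}\qquad\frac4{3\sqrt3}<\frac45.$$
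At $j=0$ we have $\mathcal D_0\tilde\xi\ge\varepsilon/3-2h\varepsilon$. Thus, for small $h$, $\mathcal D_j\tilde\xi\ge\varepsilon h^2/5$ for every $j$.

*Step 3: reflection.* Set $\zeta_j=\tilde\xi_{J-|j|}$. By (18), $\zeta_{\pm2J}<0$ and $\zeta_0\ge2\pi-1$. The reflection affects the inequality only at $j=0$, where we lose
$$|\tilde\xi_{J+1}-\tilde\xi_{J-1}|\le Ce^{-Jh/2}=o(\varepsilon h^2).$$
The lemma follows. □

*Proof of theorem 4.1.* 1. The bounded solutions of $\ddot x=\mu^2\sin x$ satisfy $\dot x=\pm2\mu k\operatorname{cn}(\mu(t-t_*),k)$ with $0\le k\le1$. The Jacobi function $\operatorname{cn}(\cdot,k)$ is holomorphic in $|\operatorname{Im}t|<\mathbf K'(k)$, and the complete elliptic integral $\mathbf K'(k)$ is at least $\pi/2$. So $\sigma(F,K)\ge\pi/(2\mu)$ for every $K$, and theorem 3.3 applies.

2. Let $\bar h$ be such that lemma 4.2 holds for $h<\bar h$. Eliminating the velocities from (3) gives $\mathcal L_mu=0$ for $m\ge1$, where
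$$\mathcal L_mu=(1+a_mh_m)(u_{m+1}-u_m)-\frac{h_m}{h_{m-1}}(u_m-u_{m-1})-\mu^2h_m^2\sin u_m.$$
Conversely, any solution of this recurrence comes from a solution of (3), for a suitable $v_0$. Note that $\mathcal L_mu$ is increasing in $u_{m-1}$ and in $u_{m+1}$, and that $\mathcal L_m(2\pi-u)=-\mathcal L_mu$.

By assumption, there are $\beta'<\beta$ and infinitely many $n$ such that $h:=\mu h_n$ satisfies $h<\bar h$ and $h\log t_n\ge\pi^2/\beta'$. For these $n$,
$$h^{-7}e^{\pi^2/h}b_n\le C(\log t_n)^7\,t_n^{\beta'-\beta}\longrightarrow0. \tag{19}$$
Take such an $n$, large, and the numbers $J$ and $\zeta_j$ associated with $h$. On the window $n\le m\le n+4J$, assumptions (2) and (4) give
$$a_mh_m+\Big|\frac{h_m}{h_{m-1}}-1\Big|+|\mu^2h_m^2-h^2|\le CJb_n\le Ch^{-3}b_n.$$
By (19) and lemma 4.2, the sequence $\zeta^n_m=\zeta_{m-n-2J}$ therefore satisfies $\mathcal L_m\zeta^n\ge0$ in the interior of the window.

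Select infinitely many pairwise disjoint such windows and number them. Let $\underline u_m=\max(\zeta^n_m,0)$ on the even-numbered windows, and $\underline u_m=0$ elsewhere. Then $\mathcal L_m\underline u\ge0$ for all $m\ge1$. This follows from monotonicity where $\underline u_m>0$, and from $\underline u\ge0$ where $\underline u_m=0$.

Define $\underline u'$ in the same way from the odd-numbered windows, and put $\overline u=2\pi-\underline u'$. Then $\mathcal L_m\overline u\le0$. Since the windows are disjoint, $0\le\underline u\le\overline u\le2\pi$.

We conclude by Perron's method. Consider the sequences $w$ such that
$$w_0=u_0,\qquad\underline u_m\le w_m\le\overline u_m\quad\text{and}\quad\mathcal L_mw\ge0\quad\text{for all }m\ge1.$$
One of them is $\underline u$ with its initial term replaced by $u_0$. By monotonicity and continuity, their pointwise supremum $u$ belongs to the same class.

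Suppose that $\mathcal L_mu>0$ for some $m$. Then $u_m<\overline u_m$, since otherwise $\mathcal L_mu\le\mathcal L_m\overline u\le0$. So $u_m$ can be slightly increased without leaving the class, a contradiction. Hence $u$ solves the recurrence.

Finally, $u_m\ge2\pi-1$ at the centre of each even-numbered window, and $u_m\le1$ at the centre of each odd-numbered one. □

**Remark 4.3.** The second assertion holds for every $c>0$ and $\beta\in(0,1]$, and in particular for arbitrarily small constant steps. We do not decide the case of equality in the threshold. Nor do we claim that the nonconvergent initial data have positive measure, or that such examples exist with a convex potential.

**Corollary 4.4.** *Assume (2) and (4) with $0<\beta<1$. The following are equivalent.*

1. *For every $d\ge1$ and every real analytic $F:\mathbb R^d\to\mathbb R$, every solution of (3) with $(u_n)$ bounded converges.*
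2. *$\Delta t_n\log t_n\to0$.*

*Proof.* Since $\sigma(F,K)>0$ for all $F$ and $K$, the second assertion implies the first by theorem 3.3.

Suppose now that $\limsup\Delta t_n\log t_n>0$. If $\Delta t_n\to0$, the second part of theorem 4.1 applies with $\mu$ large. Otherwise this upper limit is infinite, and it applies with $\mu$ small. In both cases $F=\mu^2\cos$ has a bounded nonconvergent trajectory. □
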